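\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}

\def\I{\mathcal{I}}
\def\re{{\rm e}}

\title{The exact threshold of the reversal phenomenon for multiple samples from the Poisson--Dirichlet distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsukuda and Mano compared the Fisher information on the Poisson--Dirichlet parameter $\theta$ in (i) $s$ independent samples of size $n$ and (ii) one sample of size $ns$, and gave sufficient conditions for each to be the larger.
We give a necessary and sufficient condition: the order reverses at exactly one point $\theta^*$, even if the sample sizes are unequal.
For equal sizes and all $n,s\geq2$, we prove $(n-1)\tau_s-2/3<\theta^*<\sqrt{n(n-1)}\,\tau_s$, where $\tau_s\sim\sqrt{s/\log s}$ solves an elementary equation.
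For given $s$ and $\theta$, these bounds decide the comparison for all but at most two values of $n$, and the upper bound is asymptotically exact whenever $ns\to\infty$.
We also determine exactly when one sample gives tests at least as powerful as the other at every level.
For the two-parameter Poisson--Dirichlet distribution, we show that the threshold is unique for all but finitely many $(n,s)$, and we find its asymptotic value.
\\

\noindent MSC-2020. primary: 62F10. secondary: 62B15, 62D05, 92D10.\\
key words and phrases: Comparison of experiments; Ewens sampling formula; Ewens--Pitman partition; Fisher information; Random distribution.
\end{abstract}

\section{Introduction}
Suppose that $ns$ records can be collected either in $s$ independent groups of size $n$ or in one group.
If all records are independent and identically distributed, the choice does not affect the Fisher information.
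It does matter when each group has its own random population.
For example, let the records of a group be normal with unit variance around a group mean drawn from ${\sf N}(\mu,1)$.
A group of size $n$ has information $n/(n+1)$ on $\mu$, so many small groups are always better than one large group.

For the Poisson--Dirichlet population \citep{Ki}, which is used in genetics, disclosure risk assessment and Bayesian nonparametrics \citep{Cr}, the better choice depends on the parameter $\theta$.
This reversal was found by \cite{TM}.
They showed that small groups are better when $\theta$ is small enough, and that one group is better when $\theta$ is large enough.
Their conditions are far apart: for $s=10$ and $\theta=100$, their three theorems leave every $n$ from $31$ to $517$ undecided.
They also do not exclude further reversals in between.

This paper closes the gap.
The reversal occurs exactly once, for arbitrary group sizes of at least two (Theorem \ref{unique}).
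For equal sizes we locate it by explicit bounds (Theorem \ref{bounds}), which leave only $n=72$ in the example above, and by one asymptotic formula valid for all ways in which $ns$ can grow (Theorem \ref{asym}).
We then go beyond the original comparison in two directions.
Theorem \ref{tests} compares the exact powers of tests, and Theorem \ref{two} treats the two-parameter Poisson--Dirichlet population.

\section{Sampling from the Poisson--Dirichlet distribution}

\subsection{Sampling procedures}
Let $s\geq2$, $n_1\geq\cdots\geq n_s\geq2$ and $N=n_1+\cdots+n_s$.
We observe only the partitions that the labels induce on the samples below.

\begin{itemize}
\item \textbf{Sample (i)}\\
Samples of sizes $n_1,\ldots,n_s$, taken from $s$ independent Poisson--Dirichlet populations with a common parameter $\theta>0$.
\item \textbf{Sample (ii)}\\
A sample of size $N$, taken from one such population.
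\end{itemize}

By \emph{equal sizes} we mean $n_1=\cdots=n_s=n$ and $N=ns$, which is the setting of \cite{TM}.

A related question in population genetics is whether to sample more individuals or more loci; see \cite{PD} and \cite{Fe} for sequence data.
For a single sample, asymptotic theory with growing $\theta$ is developed in \cite{F07} and \cite{T17}.
We know of no later work that sharpens the comparison in \cite{TM}.

\subsection{The sequential construction}
Let $K_j$ be the number of labels among the first $j$ elements of a sample.
For the two-parameter Poisson--Dirichlet distribution with $0\leq\alpha<1$ and $\theta>-\alpha$, the next element has a new label with conditional probability
\begin{equation}\label{crp}
\frac{\theta+\alpha K_j}{\theta+j}.
\end{equation}
Otherwise it receives an old label, according to a rule that does not involve $\theta$ \citep[Chapter 3]{Pi}.
With $(x)_m=x(x+1)\cdots(x+m-1)$, the likelihood of $\theta$ for a sample of size $m$ is thus proportional to
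\begin{equation}\label{lik}
\frac{1}{(\theta+1)_{m-1}}\prod_{i=1}^{K_m-1}(\theta+i\alpha).
\end{equation}
Unless stated otherwise, $\alpha=0$.
The partition then follows the sampling formula of \cite{Ew}, and the indicators of new labels are independent.

\section{The Fisher information of the samples}

\subsection{Exact expressions}
Let $J_m(\theta)$ be the Fisher information on $\theta$ in a sample of size $m$, with $\alpha$ known.
Put $U_j=\theta+\alpha K_j$ and $V_j=j-\alpha K_j$.
Adding the conditional information of the trials \eqref{crp}, we obtain
\begin{equation}\label{Jm}
J_m(\theta)=\sum_{j=1}^{m-1}\frac{q_j(\theta)}{(\theta+j)^2},\qquad q_j(\theta)=E\left[\frac{V_j}{U_j}\right].
\end{equation}
For $\alpha=0$ this equals $\ell_m(\theta)/\theta$, where
\[ \ell_m(\theta)=\sum_{j=1}^{m-1}f_\theta(j),\qquad f_\theta(y)=\frac{y}{(\theta+y)^2}. \]
With $c_j=\#\{k:n_k>j\}$, the information in Samples (i) and (ii) is therefore
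\[ \I_1(\theta)=\frac1\theta\sum_{j=1}^{N-1}c_jf_\theta(j),\qquad
\I_2(\theta)=\frac1\theta\sum_{j=1}^{N-1}f_\theta(j). \]
For equal sizes, $\theta\I_1=s\ell_n$ and $\theta\I_2=\ell_{ns}$.

\subsection{A continuous counterpart}
For $0\leq\alpha<1$, write $\beta=1-\alpha$ and define
\[ g_\alpha(x)=\frac{(1+x)^\beta-1}{(1+x)^2},\qquad h_\alpha(x)=\int_0^xg_\alpha(y)\,dy,\qquad
\gamma_\alpha(x)=\frac{xg_\alpha(x)}{h_\alpha(x)}. \]
Then $h_\alpha(x)\sim\beta x^2/2$ as $x\to0$, and $h_\alpha(\infty)=\beta/\alpha$ if $\alpha>0$.
We omit the subscript $\alpha$ when it is zero, so that
\[ h(x)=\log(1+x)-\frac{x}{1+x},\qquad \int_0^yf_\theta(z)\,dz=h(y/\theta). \]
We also write $\nu_m=\sqrt{m(m-1)}$.

\begin{lem}\label{tau}
(1) The function $\gamma_\alpha$ decreases strictly from $\gamma_\alpha(0)=2$ to $\gamma_\alpha(\infty)=0$.
For $s\geq2$, the equation
\begin{equation}\label{deftau}
h_\alpha(s/\tau)=s\,h_\alpha(1/\tau)
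\end{equation}
has a unique positive root $\tau=\tau_{\alpha,s}$, and $h_\alpha(x)/x$ is strictly decreasing for $x\geq s/\tau_{\alpha,s}$.\\
(2) The sequence $\tau_s=\tau_{0,s}$ is increasing.
It satisfies $5/8<\tau_2<2/3$, $\tau_s<\sqrt s$, and $\tau_s\sim\sqrt{s/\log s}$ as $s\to\infty$.
\end{lem}

\begin{proof}
(1) With $p=x/(1+x)$, we have
\begin{equation}\label{eta}
\eta(x):=\frac{xg_\alpha'(x)}{g_\alpha(x)}=\frac{\beta p}{1-(1-p)^\beta}-2p .
\end{equation}
Since $1-(1-p)^\beta$ is convex and vanishes at $p=0$, the function $\eta$ is strictly decreasing.
Hence $g_\alpha(bx)/g_\alpha(x)$ is strictly increasing in $x$ for $0<b<1$.
So is its integral over $b\in(0,1)$, which is $1/\gamma_\alpha(x)$.
The two limits of $\gamma_\alpha$ follow from the definitions.

As $\gamma_\alpha=d\log h_\alpha/d\log x$, the ratio $h_\alpha(sx)/h_\alpha(x)$ decreases strictly from $s^2$ to $1$.
This gives the unique root.
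Also, $h_\alpha(x)/x$ first increases and then decreases.
It has equal values at $1/\tau_{\alpha,s}$ and $s/\tau_{\alpha,s}$, so its maximum lies between them.

(2) By the proof of (1), $h(sx)<sh(x)$ if and only if $\tau_s>1/x$.
At $x=1/\tau_s$ we have $h((s+1)x)/(s+1)<h(sx)/s=h(x)$, so $\tau_{s+1}>\tau_s$.
The bounds on $\tau_2$ follow from $2h(1.5)<0.634<h(3)$ and $h(3.2)<0.675<2h(1.6)$.

The function $g$ increases on $[0,1]$ and satisfies $g(1/y)=g(y)$.
At $x=s^{-1/2}$, this yields $h(sx)-h(x)>(s-1)xg(x)>(s-1)h(x)$, so $\tau_s<\sqrt s$.
Finally, $\tau_s\to\infty$, because $h(sx)/s\to0$ for fixed $x$.
Thus \eqref{deftau} gives $s/(2\tau_s^2)\sim\log(s/\tau_s)\asymp\log s$.
It follows that $\log\tau_s\sim(\log s)/2$, and then that $\tau_s^2\sim s/\log s$.
\end{proof}

\section{Comparing the samples}
For equal sizes, Theorems 1, 3 and 4 of \cite{TM} are the following statements.
\begin{itemize}
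\item[(A)] $\I_1>\I_2$ if $\theta\geq2$ and $n-1>(\lfloor\theta\rfloor-1+1/s)/\ell_{\lfloor\theta\rfloor}(\theta)$, or if $\theta<2$ and $n-1>(\theta+1)^2(1+1/s)$.
\item[(B)] $\I_1>\I_2$ if $1\leq\theta\leq\sqrt{s/\log(1+ns)}-1$.
\item[(C)] $\I_1<\I_2$ if $\theta>\sqrt{(n-1)(ns+n-1)}$.
\end{itemize}
Subsection \ref{NAR} identifies the boundary between the two cases for finite samples.
Subsection \ref{AR} gives its asymptotic form and the two-parameter analogue.

\subsection{Non-asymptotic results}\label{NAR}
We begin with the uniqueness of the reversal.
The argument is of a standard kind in the theory of total positivity \citep{Ka}.

\begin{thm}\label{unique}
For any $s\geq2$ and $n_1,\ldots,n_s\geq2$, the ratio $\I_1(\theta)/\I_2(\theta)$ is strictly decreasing in $\theta$, and it equals $1$ at a point $\theta^*\in(0,\infty)$.
Hence $\I_1(\theta)>\I_2(\theta)$ if and only if $\theta<\theta^*$, and $\I_1(\theta)<\I_2(\theta)$ if and only if $\theta>\theta^*$.
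\end{thm}

\begin{proof}
The sequence $c_1,\ldots,c_{N-1}$ is nonincreasing and not constant.
If $w_j>0$ and $r_j>0$ is strictly increasing, then $\sum_{i<j}w_iw_j(c_i-c_j)(r_i-r_j)<0$, that is,
\begin{equation}\label{cheb}
\frac{\sum_jc_jw_jr_j}{\sum_jw_jr_j}<\frac{\sum_jc_jw_j}{\sum_jw_j}.
\end{equation}
For $\theta<\theta'$, the choice $w_j=f_\theta(j)$ and $r_j=(\theta+j)^2/(\theta'+j)^2$ proves the monotonicity.

As $\theta\to\infty$, the ratio tends to $\sum_k\binom{n_k}2/\binom N2<1$.
As $\theta\to0$, it tends to $\sum_kH_{n_k-1}/H_{N-1}$, where $H_m=\sum_{j=1}^m1/j$.
Put $N_k=n_1+\cdots+n_k$.
For $k\geq2$,
\[ H_{N_k-1}-H_{N_{k-1}-1}<\frac{n_k}{N_{k-1}}\leq1\leq H_{n_k-1}. \]
Summing over $k$ shows that the limit at zero exceeds $1$.
\end{proof}

For equal sizes we write $\theta^*=\theta^*(n,s)$.
The next theorem locates this point.

\begin{thm}\label{bounds}
For all integers $n,s\geq2$,
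\[ (n-1)\tau_s-\frac23<\theta^*(n,s)<\sqrt{n(n-1)}\;\tau_s . \]
\end{thm}

\begin{proof}
\emph{The upper bound.}
The function $z\mapsto(\theta+\sqrt z)^{-2}$ is strictly convex, so
\[ \int_{\nu_j}^{\nu_{j+1}}f_\theta(y)\,dy=\frac12\int_{j^2-j}^{j^2+j}\frac{dz}{(\theta+\sqrt z)^2}>f_\theta(j)\qquad(j\geq1). \]
Summing over $j<n$, we get
\begin{equation}\label{up1}
\ell_n(\theta)<h(\nu_n/\theta).
\end{equation}
Next, let $j\geq n$ and consider
\[ F_j(\kappa)=\int_{\kappa j}^{\kappa(j+1)}f_\theta(y)\,dy=\int_j^{j+1}\frac{y\,dy}{(\theta/\kappa+y)^2}, \]
which is increasing in $\kappa>0$.
Put $\kappa_j=\sqrt{j/(j+1)}$ and $\lambda=1/(\theta+j)\in(0,1/j)$.
Then
\[ (\theta+j)^2F_j(\kappa_j)=\int_{\kappa_jj}^{\kappa_j(j+1)}\frac{y\,dy}{\{1+\lambda(y-j)\}^2}. \]
The right-hand side is convex in $\lambda\in[0,1/j]$.
Its values at the endpoints are $j(2j+1)/(2j+2)$ and $j^2\log(1+1/j)$, and both are less than $j$.
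Since $\nu_n/n<\kappa_j$, we conclude that $F_j(\nu_n/n)<f_\theta(j)$.
Summation over $n\leq j<ns$ gives
\begin{equation}\label{up2}
h(s\nu_n/\theta)-h(\nu_n/\theta)<\ell_{ns}(\theta)-\ell_n(\theta).
\end{equation}
At $\theta=\nu_n\tau_s$, the left-hand side of \eqref{up2} is $(s-1)h(\nu_n/\theta)$, which exceeds $(s-1)\ell_n(\theta)$ by \eqref{up1}.
So $s\ell_n(\theta)<\ell_{ns}(\theta)$, and Theorem \ref{unique} yields $\theta^*<\nu_n\tau_s$.

\emph{The lower bound.}
Put $t=(n-1)\tau_s$.
Suppose first that $t\geq1$, and let $\theta=t-2/3$.
Proposition \ref{mono} in Appendix \ref{appA} shows that
\[ \frac{\ell_N(\theta)/N}{\ell_n(\theta)/n}<\frac{h((N-1)/t)/(N-1)}{h((n-1)/t)/(n-1)}. \]
As $(N-1)/t>s/\tau_s$, Lemma \ref{tau}(1) bounds the right-hand side by $h(s/\tau_s)/\{sh(1/\tau_s)\}=1$.
Thus $\ell_N(\theta)<s\ell_n(\theta)$, and so $\theta^*>t-2/3$.

If $t<1$, then $n=2$, because $\tau_s>5/8$.
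For $s=2$ the claimed bound is negative.
For $s\geq3$ it is enough to show that $\theta^*>1/3$.
The values $f(j)=f_{1/3}(j)=9j/(3j+1)^2$ decrease for $j\geq1$, and
\[ f(2)+f(3)+f(4)+f(5)<1.03<2f(1),\qquad f(4)+f(5)<0.39<f(1). \]
Grouping the remaining terms in pairs, we obtain $\sum_{j=2}^{2s-1}f(j)<(s-1)f(1)$.
This says that $\ell_{2s}(1/3)<s\ell_2(1/3)$, as required.
\end{proof}

Since $\nu_n<n-1/2$ and $1/2+2/(3\tau_s)<2$, we have the following rule.

\begin{cor}\label{rule}
Let $n,s\geq2$. Then
\[ n\geq1+\frac{\theta+2/3}{\tau_s}\ \Longrightarrow\ \I_1>\I_2,\qquad\quad
n\leq\frac12+\frac{\theta}{\tau_s}\ \Longrightarrow\ \I_1<\I_2 . \]
For given $s$ and $\theta$, at most two integers $n$ satisfy neither condition.
\end{cor}

\begin{rem}
Theorem \ref{bounds} implies (C) for $n\geq2$, because $\tau_s<\sqrt s$.
It also implies (A).
Indeed, since $f_\theta\leq1/(4\theta)$, the hypothesis of (A) forces $n-1>4\theta$ when $\theta\geq2$.
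When $\theta<2$, it forces $n-1\geq\max\{2,(\theta+1)^2\}$.
In both cases $n-1\geq(8/5)(\theta+2/3)$, and Corollary \ref{rule} applies.
Table \ref{tab} shows the size of the improvement.
\end{rem}

\begin{table}[t]
\centering
\caption{Boundary values of $n/\theta$ as $n,\theta\to\infty$ with $s$ fixed}
\begin{tabular}{lccc}
\hline
 & $s=2$ & $s=10$ & $s=100$\\ \hline
(A) gives $\I_1>\I_2$ above & 5.177 & 5.177 & 5.177\\
exact boundary $1/\tau_s$ & 1.535 & 0.712 & 0.249\\
(C) gives $\I_1<\I_2$ below & 0.577 & 0.302 & 0.100\\ \hline
\end{tabular}
\label{tab}
\end{table}

A larger Fisher information need not give better procedures in finite samples, so we turn to a stronger comparison.
Fix $0<\theta_0<\theta_1$.
We say that one sample \emph{dominates} the other if, at every level, its most powerful randomized test of $\theta_0$ against $\theta_1$ is at least as powerful.
Let $\Lambda_1$ and $\Lambda_2$ be the likelihood ratios of $\theta_1$ to $\theta_0$ in Samples (i) and (ii).
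By the theorem of \cite{Bl} on dichotomies (see also \citealp{To}), Sample (ii) dominates Sample (i) if and only if
\begin{equation}\label{cx}
E_{\theta_0}[\varphi(\Lambda_1)]\leq E_{\theta_0}[\varphi(\Lambda_2)]\quad\mbox{for every convex }\varphi .
\end{equation}
The same holds with the samples interchanged.

\begin{thm}\label{tests}
Let $s\geq2$ and $n_1,\ldots,n_s\geq2$.\\
(1) Sample (i) never dominates Sample (ii).\\
(2) Sample (ii) dominates Sample (i) if and only if
\begin{equation}\label{crit}
\prod_{k=1}^s\frac{(\theta_1+1)_{n_k-1}}{(\theta_0+1)_{n_k-1}}\leq\frac{(\theta_1+1)_{N-1}}{(\theta_0+1)_{N-1}}.
\end{equation}
(3) The equation $\sum_{j=1}^{N-1}(1-c_j)/(\theta+j)=0$ has a unique positive root $\theta^{**}$, and $\theta^{**}>\theta^*$.
Sample (ii) dominates Sample (i) for every $\theta_1>\theta_0$ if and only if $\theta_0\geq\theta^{**}$.
\end{thm}

The proof adapts to products the majorization argument for sums of Bernoulli variables in \cite{Ho}, \cite{KN} and \cite{Gl}.

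\begin{proof}
Put $\rho=\theta_1/\theta_0$.
For a vector $x$ with coordinates in $[0,\log\rho]$, let
\[ \Lambda(x)=\prod_i\rho^{\xi_i}\re^{-x_i}, \]
where the $\xi_i$ are independent Bernoulli variables with means $(\re^{x_i}-1)/(\rho-1)$.
Each factor has mean $1$, and it equals $1$ almost surely if $x_i\in\{0,\log\rho\}$.

Let $a=(a_1,\ldots,a_{N-1})$, where $a_j=\log\{(\theta_1+j)/(\theta_0+j)\}$.
These numbers are decreasing and lie in $(0,\log\rho)$.
Let $b=(b_1,\ldots,b_{N-s})$ list each $a_j$ exactly $c_j$ times, in nonincreasing order.
By \eqref{crp} and \eqref{lik}, under $\theta_0$ the variables $\Lambda_1$ and $\Lambda_2$ have the laws of $\Lambda(b)$ and $\Lambda(a)$.
Since $c_j\geq1$ exactly for $j<n_1$, we have $b_i\geq a_i$ for $i\leq N-s$.
Consequently
\[ \delta:=\sum_ia_i-\sum_ib_i<(s-1)\log\rho . \]
Condition \eqref{crit} says that $\delta\geq0$.

(1) The largest values of the likelihood ratios satisfy $\max\Lambda_2/\max\Lambda_1=\rho^{s-1}\re^{-\delta}>1$.
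So the reverse of \eqref{cx} fails for $\varphi(z)=(z-\max\Lambda_1)^+$.

(2) We have $\min\Lambda_1/\min\Lambda_2=\re^\delta$.
If $\delta<0$, then \eqref{cx} fails for $\varphi(z)=(\min\Lambda_2-z)^+$.

Suppose that $\delta\geq0$.
Write $\delta=r\log\rho+d$, with an integer $0\leq r\leq s-2$ and $0\leq d<\log\rho$, and set
\[ b'=(\underbrace{\log\rho,\ldots,\log\rho}_{r},b_1,\ldots,b_{N-s},d,\underbrace{0,\ldots,0}_{s-2-r}). \]
The added factors are independent with mean $1$, so $E[\varphi(\Lambda(b))]\leq E[\varphi(\Lambda(b'))]$ by Jensen's inequality.
The vectors $b'$ and $a$ have the same length and the same sum.
Moreover, $b_i'\geq a_i$ before the position of $d$, and $b_i'\leq a_i$ after it.
Thus every partial sum of $b'$ is at least that of the decreasing vector $a$, and $b'$ majorizes $a$.
Hence a permutation of $a$ is reached from $b'$ in finitely many steps, each of which moves two coordinates closer together and keeps their sum \citep[Lemma 2.B.1]{MOA}.

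It remains to show that such a step does not decrease $E[\varphi(\Lambda(\cdot))]$.
By conditioning on the other factors, it suffices to treat a vector $(x_1,x_2)$ with fixed sum $\sigma$.
The variable $\Lambda(x_1,x_2)$ has mean $1$ and takes values in $\{\re^{-\sigma},\rho\re^{-\sigma},\rho^2\re^{-\sigma}\}$.
After subtracting an affine function, we may assume that $\varphi$ vanishes at the first two points.
By convexity it is then nonnegative at the third.
The probability of the third point is
\[ \frac{\re^\sigma+1-\re^{x_1}-\re^{x_2}}{(\rho-1)^2}, \]
which increases as $x_1$ and $x_2$ move closer together.
This proves \eqref{cx}.

(3) Let $G(\theta)=\sum_jc_j(\theta+j)^{-1}/\sum_j(\theta+j)^{-1}$, and apply \eqref{cheb} with $w_j=1/(\theta+j)$.
The choice $r_j=(\theta+j)/(\theta'+j)$ with $\theta'>\theta$ shows that $G$ is strictly decreasing.
The choice $r_j=j/(\theta+j)$ shows that $G>\I_1/\I_2$, so $G(\theta^*)>1$.
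Since $G(\infty)=(N-s)/(N-1)<1$, the equation $G=1$ has a unique root $\theta^{**}$, and it exceeds $\theta^*$.
The last assertion follows from (2) and
\[ \delta=\int_{\theta_0}^{\theta_1}\sum_{j=1}^{N-1}\frac{1-c_j}{\theta+j}\,d\theta, \]
in which the integrand has the sign of $\theta-\theta^{**}$.
\end{proof}

\begin{rem}
For equal sizes, Jensen's inequality gives
\[ \sum_{j=1}^{N-1}\frac{1-c_j}{\theta+j}\geq(s-1)\left\{\frac{n}{\theta+(ns+n-1)/2}-\frac{n-1}{\theta+1}\right\}. \]
Therefore $\theta^{**}<(n-1)(ns+n-1)/2$.
\end{rem}

\subsection{Asymptotic results}\label{AR}
In this subsection the sizes are equal, and $n,s\geq2$ vary in any manner such that $ns\to\infty$.

\begin{thm}\label{asym}
As $ns\to\infty$,
\[ \theta^*(n,s)\sim\sqrt{n(n-1)}\;\tau_s . \]
In particular, $\theta^*(n,s)\sim\sqrt{n(n-1)s/\log s}$ as $s\to\infty$, uniformly in $n\geq2$.
\end{thm}

\begin{proof}
Passing to subsequences, we may assume that $n\to\infty$, or that $n$ is fixed and $s\to\infty$.
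In the first case the claim follows from Theorem \ref{bounds} and $\tau_s>5/8$.
In the second case, Theorem \ref{bounds} and Lemma \ref{tau} give $\theta^*\asymp\sqrt{s/\log s}$.
The difference $|\ell_N(\theta)-h(N/\theta)|$ is at most the total variation of $f_\theta$, which is $1/(2\theta)$.
Hence
\[ \frac{sn(n-1)}{2(\theta^*)^2}\sim s\ell_n(\theta^*)=\ell_N(\theta^*)\sim\log\frac{N}{\theta^*}\sim\frac{\log s}2 , \]
and Lemma \ref{tau}(2) finishes the proof.
\end{proof}

\begin{rem}
For fixed $n$, the critical order $s\asymp\theta^2\log(s/\theta)$ already appears in case (III) of \cite{TM}.
The critical constant is given there as $2/n^2$; by Theorem \ref{asym} it should be $2/\{n(n-1)\}$.
The regime $n\asymp\theta$ with $s$ fixed, and the regimes in which all three parameters grow, are not among the cases treated there.
\end{rem}

Now let $0<\alpha<1$.
In this case $J_m(\theta)$ stays bounded as $m\to\infty$ \citep{KMK}.
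Limit theorems for a single sample with growing $\theta$ are given in \cite{CDF} and \cite{ABF}.
The indicators of new labels are no longer independent, and the proof of Theorem \ref{unique} does not apply.
Instead, we show that every crossing has the same direction.

\begin{thm}\label{two}
Fix $0<\alpha<1$.
For all but finitely many pairs $n,s\geq2$, there is a point $\theta_\alpha^*(n,s)$ such that
\[ sJ_n(\theta)>J_{ns}(\theta)\quad(-\alpha<\theta<\theta^*_\alpha),\qquad sJ_n(\theta)<J_{ns}(\theta)\quad(\theta>\theta^*_\alpha). \]
Moreover, $\theta_\alpha^*(n,s)\sim\sqrt{n(n-1)}\;\tau_{\alpha,s}$ as $ns\to\infty$, and $\tau_{\alpha,s}\sim\sqrt{\alpha s/2}$ as $s\to\infty$.
\end{thm}

\begin{proof}
We first prove the last assertion.
Since $h_\alpha$ is bounded, \eqref{deftau} gives $\tau=\tau_{\alpha,s}\to\infty$ and $\beta s/(2\tau^2)\sim h_\alpha(s/\tau)$.
The right-hand side is bounded away from zero, because $s/\tau$ exceeds the maximum point of $h_\alpha(x)/x$.
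Hence $s/\tau\to\infty$, and so $\beta s/(2\tau^2)\to\beta/\alpha$.

Next, fix $T>0$ and let $-\alpha<\theta\leq T$.
We have $\beta j\leq V_j\leq j$ and $\beta j\leq\theta+j\leq(1+T)j$, and $E[1/U_j]$ is nonincreasing in $j$.
Therefore \eqref{Jm} gives
\[ J_n\geq\frac{\beta\log n}{(1+T)^2}\,E[1/U_n],\qquad J_N-J_n\leq\frac{\log(2s)}{\beta^2}\,E[1/U_n]. \]
As $(s-1)\log n/\log(2s)\to\infty$ when $ns\to\infty$, it follows that
\begin{equation}\label{small}
sJ_n>J_N\mbox{ on }(-\alpha,T]\mbox{ for all sufficiently large }ns.
\end{equation}
For fixed $n$ and $s$, Proposition \ref{unif} in Appendix \ref{appB} gives $J_N/J_n\to\nu_N^2/\nu_n^2>s^2$ as $\theta\to\infty$.
So the equation $J_N=sJ_n$ has a root when $ns$ is large.

Take any sequence of triples $(n,s,\theta)$ with $ns\to\infty$ and $J_N(\theta)=sJ_n(\theta)$.
By \eqref{small}, $\theta\to\infty$.
Pass to a subsequence on which $n/\theta\to x$ and $N/\theta\to y$ in $[0,\infty]$, and on which $s$ is constant or tends to infinity.
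By Proposition \ref{unif},
\begin{equation}\label{root}
\frac{h_\alpha(\nu_N/\theta)}{h_\alpha(\nu_n/\theta)}\sim s .
\end{equation}
If $y=0$, the left-hand side is asymptotic to $\nu_N^2/\nu_n^2>2s$.
If $x=\infty$, it tends to $1$.
Both are impossible, and since $y\geq2x$, we conclude that $x<y$.
Proposition \ref{unif} and Lemma \ref{tau} now give
\[ \theta\frac{d}{d\theta}\log\frac{J_N}{J_n}\to\gamma_\alpha(x)-\gamma_\alpha(y)>0 . \]
The sequence was arbitrary.
Hence, for all large $ns$, the smooth function $J_N/J_n-s$ has a positive derivative at each of its zeros.
It therefore has exactly one zero, with the stated signs on either side.

It remains to locate the zero along the same subsequences.
If $s$ is constant, then $n\to\infty$, $y=sx$ and $0<x<\infty$, and \eqref{root} yields $x=1/\tau_{\alpha,s}$.
If $s\to\infty$, then \eqref{root} forces $x=0$ and $\beta s\nu_n^2/(2\theta^2)\to h_\alpha(y)>0$.
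In this case $(N/\theta)^2\geq s\cdot s\nu_n^2/\theta^2\to\infty$, so $h_\alpha(y)=\beta/\alpha$ and $\theta^2\sim\alpha s\nu_n^2/2$.
In both cases $\theta\sim\nu_n\tau_{\alpha,s}$.
\end{proof}

\section{Concluding remarks}
The reversal of the Fisher information is governed by one threshold, which for equal sizes is close to $\sqrt{n(n-1)}\,\tau_s$.
The comparison of exact powers is asymmetric.
Beyond a second threshold the single sample is at least as good at every level, whereas the divided sample never has this property.
A positive $\alpha$ removes the logarithm from the first threshold, changing its order from $n\sqrt{s/\log s}$ to $n\sqrt s$.
For $\alpha>0$, we have not settled uniqueness for the finitely many pairs excluded in Theorem \ref{two}, and we have not treated unknown $\alpha$.

\appendix
\section{Appendix: A monotone comparison of $\ell_m$ and $h$}\label{appA}
We prove the proposition used for the lower bound in Theorem \ref{bounds}.

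\begin{prop}\label{mono}
Let $t\geq1$ and $\theta=t-2/3$. Then
\[ \phi(m)=\frac{\ell_m(\theta)/m}{h((m-1)/t)/(m-1)} \]
is strictly decreasing in $m=2,3,\ldots$.
\end{prop}

\begin{proof}
We use the discrete monotone form of l'H\^opital's rule: if the ratio of two positive sequences is strictly decreasing, then so is the ratio of their partial sums.

Let $\tilde f(j)=j/\{(t+j-1)(t+j)\}$ and $\tilde\ell_m=\sum_{j=1}^{m-1}\tilde f(j)$.
With $y=\theta+j\geq4/3$,
\[ \frac{f_\theta(j)}{\tilde f(j)}=1+\frac1{3y}-\frac2{9y^2}. \]
This is strictly decreasing for $y\geq4/3$, so $\ell_m/\tilde\ell_m$ is decreasing in $m$.
For integers $u\geq1$, put
\begin{align*}
P(u)&=(t+u)\tilde\ell_{u+1}=\sum_{j=0}^{u-1}\frac{u-j}{t+j},\\
Q(u)&=\frac{u+1}{u}(t+u)h(u/t)=u(u+1)\int_0^1\frac{1-b}{t+ub}\,db .
\end{align*}
Set $P(u)=Q(u)=0$ for $u=-1,0$, in agreement with the last expressions.
Since $\phi(u+1)=(\ell_{u+1}/\tilde\ell_{u+1})P(u)/Q(u)$, it suffices to show that $P/Q$ is strictly decreasing.

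Write $\Delta^2P(u)=P(u+1)-2P(u)+P(u-1)$ and $M=t+u$ for $u\geq0$.
Then $\Delta^2P(u)=1/M$.
By two applications of the rule above, it is enough to prove that $R(u)=M\Delta^2Q(u)$ is positive and strictly increasing.

The function $u(u+1)/(t+ub)$ differs from $t(t-b)/\{b^2(t+ub)\}$ by an affine function of $u$.
Therefore
\[ \Delta^2Q(u)=\int_0^1\frac{2t(t-b)(1-b)\,db}{\{t+(u-1)b\}(t+ub)\{t+(u+1)b\}}. \]
The substitution $b=t/(t+z)$ gives
\[ R(u)=2\int_0^\infty\frac{z+t-1}{z+t}\cdot\frac{Mz\,dz}{(z+M-1)(z+M)(z+M+1)}>0 . \]
Using $(M+1)(z+M-1)-M(z+M+2)=z-2M-1$, we obtain
\begin{equation}\label{Rdiff}
R(u+1)-R(u)=2\int_0^\infty w(z)\,\chi(z+M)\,k(z)\,dz,
\end{equation}
where
\[ w(z)=\frac{(z+t-1)(z+M)}{(z+t)(z+M-1)},\qquad
\chi(v)=\frac{(v+\frac12)^4}{v^2(v+1)(v+2)}, \]
and
\[ k(z)=\frac{z(z-2M-1)}{(z+M+\frac12)^4}=-\frac{d}{dz}\,\frac{z^2}{(z+M+\frac12)^3}. \]
The function $k$ has integral zero and has the sign of $z-z_0$, where $z_0=2M+1$.

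The function $w$ is positive and nondecreasing for $z>0$, because $1\leq t\leq M$.
The derivative $\chi'(v)$ has the sign of $2v^2-v-4$.
Thus on $[1,\infty)$ the function $\chi$ decreases up to a point of $(1,2)$ and increases afterwards.
Moreover, $\chi(1)=27/32<2187/2560=\chi(4)$ and $z_0+M\geq4$.
It follows that $\chi(z+M)-\chi(z_0+M)$ has the sign of $z-z_0$, and hence so does
\[ w(z)\chi(z+M)-w(z_0)\chi(z_0+M). \]
Multiplying by $k(z)$ and integrating shows that \eqref{Rdiff} is positive.
\end{proof}

\section{Appendix: The two-parameter information for large $\theta$}\label{appB}
We prove the estimates used in Theorem \ref{two}.
Primes on $J_m$, $q_j$ and related quantities denote derivatives in $\theta$.

\begin{prop}\label{unif}
Fix $0<\alpha<1$.
Let $\theta\to\infty$ and $m\geq2$, with $m/\theta\to x\in[0,\infty]$. Then
\[ \theta J_m(\theta)\sim h_\alpha(\nu_m/\theta),\qquad -\frac{\theta J_m'(\theta)}{J_m(\theta)}\to1+\gamma_\alpha(x). \]
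\end{prop}

\begin{proof}
Let $\theta\geq2$.
All implied constants below depend only on $\alpha$; in particular, they do not depend on $j$.

We first replace $q_j$ by a quantity with a closed form.
Put $W_j=U_j-\alpha$, so that $W_j\geq W_1=\theta$.
From \eqref{crp},
\begin{align*}
E\left[\frac1{W_{j+1}}\,\Big|\,K_j\right]&=\left(1-\frac{\alpha}{\theta+j}\right)\frac1{W_j},\\
E\left[\frac1{W_{j+1}(W_{j+1}-\alpha)}\,\Big|\,K_j\right]&=\left(1-\frac{2\alpha}{\theta+j}\right)\frac1{W_j(W_j-\alpha)}.
\end{align*}
Iterating these identities and using $1-2z\leq(1-z)^2$, we find
\[ \mu_j:=E[W_j^{-1}]=\frac1\theta\prod_{i=1}^{j-1}\left(1-\frac\alpha{\theta+i}\right),\qquad
E[W_j^{-2}]\leq\frac{\theta}{\theta-\alpha}\mu_j^2\leq2\mu_j^2 . \]
Since $V_j=\theta+j-\alpha-W_j$, it follows that
\[ \hat q_j:=E\left[\frac{V_j}{W_j}\right]=\re^{A_j}-1,\qquad A_j=\sum_{i=0}^{j-1}\log\left(1+\frac\beta{\theta+i}\right). \]

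We have $\hat q_j-q_j=E[Z_j]$, where $Z_j=\alpha V_j/(U_jW_j)$.
The bounds $0\leq Z_j\leq j/(\theta W_j)$ and $\hat q_j\geq\beta j\mu_j$ give $E[Z_j^2]^{1/2}=O(\hat q_j/\theta)$.
For fixed $K_j$, we have $|\partial Z_j/\partial\theta|\leq2Z_j/\theta$.
Differentiating the logarithm of \eqref{lik} twice shows that the variance of the score satisfies
\[ J_j\leq\sum_{i\geq1}\frac1{(\theta+i\alpha)^2}\leq\frac1{\alpha\theta}. \]
The derivative of $E[Z_j]$ is $E[\partial Z_j/\partial\theta]$ plus the expectation of $Z_j$ times the score.
The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{qhat}
q_j-\hat q_j=O(\theta^{-1}\hat q_j),\qquad q_j'-\hat q_j'=O(\theta^{-3/2}\hat q_j).
\end{equation}

Next we estimate $\hat q_j$.
Put $y=j/\theta$ and $p=y/(1+y)$, and note that $\sum_{i=0}^{j-1}\{(\theta+i)(\theta+i+1)\}^{-1}=p/\theta$.
Each term of $A_j$ differs from $\beta\log\{1+1/(\theta+i)\}$ by $O((\theta+i)^{-2})$.
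Hence
\[ A_j=\beta\log(1+y)+O(p/\theta). \]
Similarly,
\[ -\theta A_j'=\sum_{i=0}^{j-1}\frac{\beta\theta}{(\theta+i)(\theta+i+\beta)}=\beta p\,\{1+O(\theta^{-1})\}. \]
Because $(1+y)^\beta-1\geq\beta p(1+y)^\beta$, these estimates imply
\[ \hat q_j=\{(1+y)^\beta-1\}\{1+O(\theta^{-1})\},\qquad
-\frac{\theta\hat q_j'}{\hat q_j}=\frac{\beta p}{1-(1-p)^\beta}+O(\theta^{-1}). \]
Let $\iota_j=q_j/(\theta+j)^2$ be the $j$th term of \eqref{Jm}.
Combining the last display with \eqref{qhat} and \eqref{eta}, we obtain
\[ \theta^2\iota_j=g_\alpha(j/\theta)\{1+O(\theta^{-1})\},\qquad
-\frac{\theta\iota_j'}{\iota_j}=2+\eta(j/\theta)+O(\theta^{-1/2}). \]

Finally, we sum over $j<m$.
If $x=0$, then $g_\alpha(j/\theta)\sim\beta j/\theta$ and $\eta(j/\theta)\to1$, uniformly in $1\leq j<m$.
Thus $\theta J_m\sim\beta\nu_m^2/(2\theta^2)\sim h_\alpha(\nu_m/\theta)$ and $-\theta J_m'/J_m\to3$.
If $0<x\leq\infty$, the Riemann sums converge by dominated convergence, since $\eta$ is bounded and $g_\alpha(y)\leq(1+y)^{-1-\alpha}$.
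We get $\theta J_m\to h_\alpha(x)$ and
\[ -\theta^2J_m'\to\int_0^x\{2+\eta(y)\}g_\alpha(y)\,dy=h_\alpha(x)\{1+\gamma_\alpha(x)\}, \]
where the equality follows by integration by parts.
Since $\nu_m/\theta\to x$, both assertions follow.
\end{proof}

\end{document}
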